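# Rate–Distortion Limits of Basis-Blind Encoders: Independent Coefficients and Gaussian Compressive-Projection PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive-projection principal component analysis (CPPCA) and compressed sensing both use an encoder that does not know the basis in which the data are compressible. We determine the optimal tradeoff between bits and squared error for such encoders, to within $o(N)$ in dimension $N$, when vectors are encoded one at a time. First, let the coefficients in the hidden basis be independent, with bounded eighth moments and log-densities of bounded curvature. They need not be Gaussian or identically distributed. Then no basis-blind encoder, linear or not, outperforms time sharing among additive white Gaussian noise channels, and this limit is attained when the decoder knows the basis. Second, for Gaussian data with eigenvalues in a fixed positive interval, we obtain the rate–distortion function of a sensor restricted to $K=\Theta(N)$ projections in closed form. Third, we approach this function to any fixed accuracy per dimension with random projections, lattice quantization, and checksums. The design uses only the eigenvalues. Its decoder learns the covariance from $O(N)$ encoded vectors and runs in polynomial time.**

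***Index Terms*—Principal component analysis, random projections, rate–distortion theory, Rayleigh–Ritz theory, universal encoding.**

## I. Introduction

Transform coding requires the encoder to know the transform. Fowler [1] proposed CPPCA to remove this requirement: the sensor takes random projections, and the decoder finds the principal components. Compressed sensing (CS) makes a similar offer for sparse signals, which Candès and Tao [2] called universal encoding.

What does such an encoder cost in bits? Fowler expected that CPPCA would not compete with conventional source coding in rate–distortion performance [1, Sec. IV-C], and simple quantization of CS measurements is known to be inefficient [3]. These assessments concern particular encoders. They do not separate the loss caused by ignorance of the basis, the loss caused by taking few projections, and the loss caused by poor design.

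This paper separates the three, for encoders that process one vector at a time in high dimension.

The first contribution is a converse for every basis-blind encoder. Suppose the coefficients are independent, with bounded eighth moments and log-densities of bounded curvature. This class includes the Gaussian model behind PCA and noisy sparse models used in CS. We prove that the best such an encoder can do is to describe the signal plus white Gaussian noise, possibly time sharing among noise levels.

The second contribution is the exact limit of the CPPCA architecture. Take Gaussian data with eigenvalues $\lambda_i$ in a fixed positive interval, and $K=\Theta(N)$ projections. Up to $o(N)$, the optimal rate and distortion per vector are

$$
R_K(z)=\frac12\sum_{i=1}^N\log(1+z\lambda_i)+\frac K2\log\frac{K}{K-d}-\frac N2\log\frac{N}{N-d},
\qquad
D(z)=\sum_{i=1}^N\frac{\lambda_i}{1+z\lambda_i}.
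\tag{1}
$$

Here $d=d(z)=zD(z)$ is the effective number of components, and $z\ge0$ ranges over the values with $d<K$. The sum in $R_K$ is the rate of the best basis-blind encoder. The other two terms are the price of taking only $K$ projections, and they depend on the spectrum only through $d$.

The third contribution is a polynomial-time codec that approaches (1) under the same assumptions, although neither end is told the eigenvectors.

Section II defines the problem, Section III gives the limits, and Section IV describes the codec. Section V discusses earlier work, Section VI evaluates an example, and Section VII concludes. Proofs are in the appendices.

## II. Background

### A. Sources and Codes

The dataset consists of $M$ independent copies of $x=W\xi$. The matrix $W=[w_1\cdots w_N]$ is orthogonal, and the coefficients $\xi_i$ are independent with densities $e^{-V_i}$. For a constant $L\ge1$, we use one of two assumptions.

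- **(A)** Each $V_i$ is $C^2$, with $|V_i''|\le L$ and $E\xi_i^8\le L$.
- **(G)** Each $\xi_i\sim\mathcal N(0,\lambda_i)$ with $1/L\le\lambda_i\le L$, and the number of projections satisfies $N/L\le K\le N$. We write $\Sigma=W\operatorname{diag}(\lambda_i)W^T$.

Assumption (G) implies (A) with a larger constant. Assumption (A) also covers any bounded coefficient, sparse or discrete, plus independent Gaussian noise of fixed variance. The constant $L$ is arbitrary but stays fixed as $N$ grows.

A *basis-blind code with $K$ projections* assigns to each vector an orthonormal $N\times K$ matrix $P$ and a map from $P^Tx$ into a prefix-free set of binary strings. These may depend on the $V_i$ and on data-independent randomness shared with the decoder, but not on $W$. For $K=N$, the encoder is an arbitrary function of $x$.

Let $R$ be the expected message length in nats and $D$ the expected squared error, both per vector. For $\beta>0$, define

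$$
\mathcal L_K(\beta)=\inf_{\text{codes}}\ \sup_W\ (R+\beta D),
\tag{2}
$$

where the decoder is told $W$. As $\beta$ varies, (2) gives the supporting lines of the optimal rate–distortion curve. A lower bound on (2) also applies to decoders that must learn $W$.

### B. The White-Noise Channel

For $z\ge0$, let $Y_i=\sqrt z\,\xi_i+G_i$, where $G_i$ is an independent standard Gaussian. Put

$$
I_i(z)=I(\xi_i;Y_i),\qquad \operatorname{mmse}_i(z)=E\big(\xi_i-E[\xi_i\mid Y_i]\big)^2 ,
$$

and let $I(z)=\sum_iI_i(z)$ and $D(z)=\sum_i\operatorname{mmse}_i(z)$. Under (G), these are the two sums in (1).

### C. Ritz Pairs

Under (G), write $\widetilde\Sigma=P^T\Sigma P=\widetilde U\widetilde\Lambda\widetilde U^T$. The diagonal entries $\widetilde\lambda_k$ of $\widetilde\Lambda$ are the Ritz values, and they lie in $[1/L,L]$. The columns $u_k$ of $P\widetilde U$ are the Ritz vectors.

## III. Analysis

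For the converses, we draw $W$ from Haar measure, independently of $\xi$. A *blind message* is a countably valued $U$ with

$$
\Pr(U=u\mid\xi,W)=\pi(u\mid W\xi)
$$

for some kernel $\pi$. No regularity of $\pi$ is assumed beyond measurability.

### A. An Identity for Every Blind Message

Let $\langle\cdot\rangle$ and $\operatorname{Cov}$ denote mean and covariance given $(U,W)$, and write $\mathring f=f-\langle f\rangle$. Define

$$
g_i=V_i'(\xi_i),\qquad m_i=\langle\xi_i\rangle,\qquad b_i=\langle g_i\rangle,\qquad e_i=\xi_i-m_i,
$$

$$
\mu=\frac1N\sum_j\langle e_j\xi_j\rangle,\qquad
\kappa=1-\frac1N\sum_j\langle e_jg_j\rangle,\qquad
T_i=(m_i,b_i,\mu,\kappa).
$$

Let $\partial_{ij}$ be the derivative at $s=0$ when $(w_i,w_j)$ is replaced by $(w_i\cos s+w_j\sin s,\ w_j\cos s-w_i\sin s)$, with $x$ and $U$ held fixed.

*Theorem 1:* Assume (A), and let $U$ be a blind message. Let $F$ be smooth and compactly supported on $\mathbb R\times\mathbb R^4$. Put $F_i=F(\xi_i,T_i)$, and let $F_i'$ and $\nabla_TF_i$ be its derivatives in the two arguments. Then, for $i\ne j$,

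$$
E\Big[(F_i'-\mathring F_ig_i)\,e_j\xi_j-\mathring F_i\xi_i\,(1-e_jg_j)\Big]
=-E\Big[\operatorname{Cov}(\nabla_TF_i,\xi_j)\cdot\partial_{ij}T_i\Big].
\tag{3}
$$

Moreover, $E\|\partial_{ij}T_i\|^2$ is bounded by a constant depending only on $L$.

*Proof:* See Appendix II. ■

The encoder's kernel does not appear in (3). After a few coefficients are revealed to the decoder, the right side becomes negligible on average over $i$ and $j$. What remains is the integration-by-parts equation of a density proportional to $\exp(-V_i(\xi)-z\xi^2/2+h\xi)$, with the same $z=\kappa/\mu$ for all $i$. This is the posterior produced by white noise. The next theorem rests on a rigorous form of this observation.

### B. Optimality of White Noise

*Theorem 2:* For every $L$ and $\varepsilon>0$, there is an $N_0$ with the following property. Assume (A) with $N\ge N_0$, and let $c_1,\dots,c_N\in[0,L]$. Then every blind message satisfies

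$$
I(\xi;U\mid W)+\sum_ic_i\,Ee_i^2\ \ge\ \inf_{z\ge0}\sum_i\big[I_i(z)+c_i\operatorname{mmse}_i(z)\big]-\varepsilon N .
\tag{4}
$$

*Proof:* See Appendix III. ■

A single $z$ serves all coefficients in (4). The encoder may know which indices have large variance or large weight, but it cannot allocate precision to them.

*Theorem 3:* Fix $L$ and $\beta>0$. Uniformly over sources satisfying (A),

$$
\mathcal L_N(\beta)=\min_{z\ge0}\,[I(z)+\beta D(z)]+o(N).
\tag{5}
$$

The right side is also a lower bound on $\mathcal L_K(\beta)$ for every $K\le N$.

*Proof:* See Appendix IV. ■

Thus the rate–distortion function of universal encoding for these sources is the lower convex envelope of the curve $z\mapsto(D(z),I(z))$.

### C. The Price of Taking Few Projections

A sensor with $K<N$ sees a $K$-dimensional source whose variances are the Ritz values. An error along the Ritz vector $u_k$ is amplified in the reconstruction by the factor

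$$
\omega_k=\frac{\|\Sigma u_k\|^2}{\widetilde\lambda_k^2}
=1+\frac{\|\Sigma u_k-\widetilde\lambda_ku_k\|^2}{\widetilde\lambda_k^2}.
\tag{6}
$$

The residual in (6) is the one in the Rayleigh–Ritz gap theorem quoted in [1]. Since Theorem 2 allows weights, we can account for it exactly, without requiring Ritz vectors to approximate eigenvectors or their projections.

*Theorem 4:* Fix $L$ and $\beta>0$. Uniformly under (G),

$$
\mathcal L_K(\beta)=\min_{z\ge0:\ d(z)<K}\,[R_K(z)+\beta D(z)]+o(N).
\tag{7}
$$

The curve (1) is convex, so no time sharing is needed.

*Proof:* See Appendix V. ■

The last two terms of $R_K$ total at most $\frac K2\log\frac K{K-d}-\frac d2$. Hence $K=2d$ projections cost at most $0.28$ bit per effective component, and $K=4d$ cost at most $0.11$ bit. Neither figure depends on the eigenvalue spread.

## IV. A Codec That Approaches the Limit

Assume (G). For $1\le k\le N$ and $t\ge0$, let $z$ be the unique nonnegative root of

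$$
z=t\,\frac{k-d(z)}{N-d(z)}.
\tag{8}
$$

Set $\rho_k(t)=R_k(z)$, $\Delta_k(t)=D(z)$, and $\rho_0=0$. Lemma 2 in Appendix I shows that these are the information and distortion of $k$ random projections observed in white noise of variance $1/t$.

Fix a small $\eta>0$. Let $t$ be the larger of $\eta$ and a minimizer of $\rho_K+\beta\Delta_K$.

Fix also a lattice of constant dimension whose quantization noise is white, and scale it so that the noise variance is $1/t$. Its *loss* is $\gamma=\frac12\log(2\pi e\mathsf G)$, where $\mathsf G$ is its normalized second moment. Scalar quantization loses less than $0.255$ bit, and $\gamma$ can be made arbitrarily small (Proposition 2).

### A. Encoding

Each vector receives fresh shared randomness and is encoded as follows.

1. Compute $P^Tx$ for a Haar-distributed $P$. Quantize it blockwise with subtractive dither, using scalar quantizers for the $O(1)$ leftover coordinates. Call the dequantized vector $\widehat y=P^Tx+n$.
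2. Send the first $k_*$ integer lattice coordinates in signed unary, where $k_*=\eta N+O(1)$ is a block boundary.
3. Split the $K$ coordinates at block boundaries $0=k_0<k_1<\cdots$ into segments of lengths $\ell_j\in[\ell,2\ell]$, where $\ell=C_1\log N$ for a large constant $C_1$. Put $r_j=\rho_{k_j}(t)-\rho_{k_{j-1}}(t)$, and choose a prime $q_j$ with
$$
0\le\log q_j-r_j-(\gamma+4\eta)\ell_j\le\log2 .
\tag{9}
$$
For each segment, send the inner product modulo $q_j$ of its integer coordinates with a uniformly random vector.

After projection, this takes $O(K)$ arithmetic operations on average.

### B. Covariance Recovery

Let $P_*$ consist of the first $k_*$ columns of $P$. Step 2 reveals $v=P_*\widehat y_{1:k_*}$. The back-projection formula of Azizyan, Krishnamurthy, and Singh [4, Prop. 1], with the quantization noise added, gives $Evv^T=\alpha\Sigma+\alpha'I$, where

$$
\alpha=\frac{k_*(Nk_*+N-2)}{N(N+2)(N-1)},\qquad
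\alpha'=\frac{k_*(N-k_*)\operatorname{tr}\Sigma}{N(N+2)(N-1)}+\frac{k_*}{Nt}.
$$

The decoder averages $vv^T$ over a group of $C_2N$ vectors to obtain $\overline S$, and sets

$$
\widehat\Sigma=\frac{\overline S-\alpha'I}{\alpha}+\frac{\eta}{2L}I.
\tag{10}
$$

It does this for two disjoint groups, and decodes each vector with an estimate from a group not containing it. If that estimate has an eigenvalue outside $[1/L,2L]$, it outputs zero.

### C. Vector Recovery

Let $\widehat B=P^T\widehat\Sigma P+I/t=HH^T$, with $H$ lower triangular. Decode the segments in order. Given the earlier segments, the condition

$$
\big\|(H^{-1}\widehat y)_{\text{segment }j}\big\|\le(1+\eta)\sqrt{\ell_j}
\tag{11}
$$

confines segment $j$ to an ellipsoid. List the dither-shifted lattice points in it, and select the one with the transmitted checksum. If there is not exactly one, output zero.

Finally, output $\widehat\Sigma P\widehat B^{-1}\widehat y$, projected onto the ball of radius $2\sqrt{LN}$.

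*Theorem 5:* Fix $L$, $\beta>0$, $\varepsilon>0$, and a white lattice of loss $\gamma$. There are constants $\eta,C_1,C_2,N_0$ such that the following holds under (G) for $N\ge N_0$ and $M\ge2C_2N$. For every $W$, the codec satisfies

$$
R+\beta D\le\min_{z\ge0:\ d(z)<K}[R_K(z)+\beta D(z)]+\gamma K+\varepsilon N .
$$

Neither end uses $W$. Decoding takes $N^{O(1)}$ arithmetic operations per vector, with an exponent depending on the fixed parameters.

*Proof:* See Appendix VI. ■

## V. Connections to Other Work

Our problem is a Wyner–Ziv problem [5] whose side information is a basis. The white-noise curve is known as the additive rate–distortion function. Its realization by dithered quantization goes back to Zamir and Feder [6], [7], and Zamir [8] used an additive test channel to bound the Wyner–Ziv loss by half a bit per sample. The upper bound in Theorem 3 follows these ideas. The new part is the converse for arbitrary encoders and non-Gaussian coefficients.

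Harbuzova, Ordentlich, and Polyanskiy [9] study a dual problem, in which the encoder knows a quadratic metric and the decoder does not. They show that the Gaussian white-noise curve is achievable there, and that it lies within $0.11$ bit per dimension of reverse water-filling. Together with Theorem 4, their comparison bounds the asymptotic loss of optimal CPPCA against ideal PCA coding by $0.11N$ bits plus the projection term in (1).

Compress-and-estimate coding [10] evaluates a prescribed encoder that is matched to the distribution of its observations. Kipnis and Reeves [11] show that random spherical codes act like Gaussian noise. Equivalent scalar Gaussian channels also arise in the replica analysis of random linear systems [12] and in Reeves's proposed calculus for rotationally coupled systems [13]. Theorem 2 extracts a rigorous inequality from this picture for an arbitrary encoder.

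The proofs borrow two techniques. Removing correlations by revealing a few variables is due to Montanari [14] and Raghavendra and Tan [15]. Differentiation along Haar rotations is standard for resolvents [16], and Lemma 2 is a known type of free-convolution calculation, included for completeness. Theorem 1 applies this differentiation to the posterior of a nonlinear message.

The checksums are a form of binning related to universal scalar quantization [17] and integer-forcing source coding [18]. Romanov and Ordentlich [19], [20] study blind decoding and covariance estimation from modulo-reduced Gaussian data. The schedule (9) is what matches our codec to the converse.

## VI. Numerical Example

We evaluate the formulas on the test spectrum of [1, eq. (15)], with multiplicities scaled up with $N$. The eigenvalues $10^4$, $10^3$, $10^2$, and $10$ each occupy $1\%$ of the dimensions, and the rest equal $1$. The rates below are asymptotic values in bits per dimension, not simulations.

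| $z$ | SNR (dB) | Encoder knows the PCA basis | Blind, $K=N$ | Blind, $K=0.4N$ | $K=0.4N$, no binning |
|---|---|---|---|---|---|
| 1/20 | 18.6 | 0.089 | 0.123 | 0.127 | 0.82 |
| 1/5 | 20.6 | 0.180 | 0.249 | 0.286 | 1.30 |
| 1/2 | 21.9 | 0.407 | 0.428 | 0.760 | 1.95 |

The last column is $\frac K{2N}\log_2(1+t\operatorname{tr}\Sigma/N)$, the rate when ideally quantized projections are coded as if independent. In the first two rows, more than $90\%$ of its excess over PCA coding is avoidable. In the third row, $d\approx0.36N$ is close to $K$, and the projection term becomes the main unavoidable cost. Scalar quantization would add about $0.10$ to the entries for $K=0.4N$.

## VII. Conclusion

For independent coefficients satisfying (A), an encoder that is ignorant of the basis can do no better asymptotically than to describe the signal in white noise. For Gaussian data, this principle and the Ritz decomposition give the rate–distortion function of CPPCA, and a polynomial-time codec approaches it.

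Several restrictions remain. Vectors are encoded separately, and the design knows the coefficient distributions. Exactly sparse and exactly low-rank sources are excluded. The $o(N)$ terms come from a compactness argument and are not quantified. For non-Gaussian sources, our decoder knows the basis and is not efficient, and for $K<N$ we prove only the lower bound in Theorem 3.

## Appendix I
## Preliminaries

Constants $c,C>0$ and those in $O(\cdot)$ may depend on fixed parameters, but not on $N$.

*Proposition 1:* The following concentration bounds hold.

(a) If $f$ is $a$-Lipschitz on $SO(N)$ in Frobenius norm, then under Haar measure $\Pr(|f-Ef|>s)\le2e^{-cNs^2/a^2}$ [21, Ch. 5].

(b) If $f$ is a convex $a$-Lipschitz function of independent random vectors, each of norm at most $r$, then $\Pr(|f-Ef|>s)\le Ce^{-cs^2/(ar)^2}$ [22]. The same bound holds with $r=1$ for an $a$-Lipschitz function of a standard Gaussian vector.

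(c) Consider $M\ge N$ independent copies of a vector in $\mathbb R^N$ with bounded sub-Gaussian norm. With probability at least $1-2e^{-cN}$, their sample second moment is within $C\sqrt{N/M}$ of its mean in operator norm [23, Rem. 5.40]. ■

*Proposition 2 ([6], [7]):* There are lattices with white quantization noise and arbitrarily small loss $\gamma$. With subtractive dither uniform on a cell, the quantization error is uniform on the Voronoi cell and independent of the input. ■

By the definition of $\gamma$, the product lattice on $k$ coordinates with noise variance $1/t$ has

$$
\log(\text{covolume})=\frac k2\log\frac{2\pi e}{t}-\gamma k+O(1).
\tag{12}
$$

For a set independent of the dither, the expected number of shifted lattice points in it is its volume divided by the covolume.

*Lemma 1:* Let $\mathcal V$ consist of the $C^1$ functions $V$ such that $V'$ is $L$-Lipschitz and $e^{-V}$ is a density with eighth moment at most $L$. Then

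$$
|V'(\xi)|\le C(1+|\xi|),\qquad e^{-V}\le\sqrt{L/2\pi}.
$$

The class $\mathcal V$ is compact under locally uniform convergence of $V$ and $V'$. The white-noise quantities $I_V(z)$ and $\operatorname{mmse}_V(z)$ are continuous in $(V,z)$.

*Proof:* The derivative of $e^{-V}$ is integrable, so $EV'(\xi)=0$ and $|V'(0)|\le LE|\xi|$. This gives the first bound. The second follows by integrating $e^{-V(\xi+s)}\ge e^{-V(\xi)-V'(\xi)s-Ls^2/2}$ over $s$.

The moment bound forces $e^{-V}\ge c$ somewhere in a fixed interval, so $V(0)$ is bounded. Arzelà–Ascoli, tightness, and Fatou's lemma now give compactness. Convergence in $\mathcal V$ implies weak convergence with uniformly integrable second moments. Mutual information and MMSE in Gaussian noise are continuous under such convergence [24]. ■

*Lemma 2:* Let $\Sigma$ have eigenvalues in $[1/L,L]$, let $P$ be a Haar-distributed orthonormal $N\times k$ matrix, and put $\Pi=PP^T$. Define

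$$
\widehat\rho_k(t)=\tfrac12\log\det(I+tP^T\Sigma P),\qquad
\widehat\Delta_k(t)=\operatorname{tr}(\Sigma^{-1}+t\Pi)^{-1}.
$$

For fixed $t_{\max}$, uniformly in $1\le k\le N$ and $0\le t\le t_{\max}$,

$$
E\widehat\rho_k(t)=\rho_k(t)+O(1),\qquad E\widehat\Delta_k(t)=\Delta_k(t)+O(1).
$$

Both variables deviate from their means by more than $s$ with probability at most $2e^{-cs^2}$. In addition,

$$
E\sup_{t\le t_{\max}}\big(|\widehat\rho_k-\rho_k|+|\widehat\Delta_k-\Delta_k|\big)=o(N).
$$

*Proof:* The left side of (8) minus its right side has slope at least $1$ in $z$. It is nonpositive at $0$ and nonnegative at $t$, so the root exists and is unique. The map $t\mapsto z$ is an increasing bijection onto $\{z\ge0:d(z)<k\}$.

Let $A=\Sigma^{-1}=\operatorname{diag}(a_i)$ in its eigenbasis, and let $Q=(A+t\Pi)^{-1}$. The quantities $\operatorname{tr}Q$, $\operatorname{tr}\Pi Q$, and $\widehat\rho_k$ are $O(\sqrt N)$-Lipschitz functions of a Haar rotation, so Proposition 1(a) gives them the stated tails.

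The law of $\Pi$ is invariant under conjugation by $e^{s\Omega}$ for skew-symmetric $\Omega$. Differentiating $EQ$ at $s=0$ gives

$$
E[Q\Omega(I-AQ)-(I-QA)\Omega Q]=0 .
$$

Take $\Omega$ to generate rotations in the $(i,j)$ plane, and read off entry $(i,j)$:

$$
E[Q_{ii}(1-a_jQ_{jj})-(1-a_iQ_{ii})Q_{jj}]=(a_j-a_i)EQ_{ij}^2 .
$$

Sum over $j$ and use the concentration of the traces. Since $\|Q\|\le L$,

$$
EQ_{ii}\cdot E\operatorname{tr}(t\Pi Q)-(1-a_iEQ_{ii})\,E\operatorname{tr}Q=O(1).
\tag{13}
$$

Put $\overline D=E\operatorname{tr}Q$, which is of order $N$, and $\bar z=E\operatorname{tr}(t\Pi Q)/\overline D\in[0,t]$. Then $EQ_{ii}=(a_i+\bar z)^{-1}+O(1/N)$. Hence $\overline D=D(\bar z)+O(1)$ and $E\operatorname{tr}AQ=N-d(\bar z)+O(1)$, which is also of order $N$.

Now exchange the roles of $A$ and $t\Pi$, fixing $\Pi$ and rotating $A$. The traces keep their joint law. For each of the $N-k$ coordinates in the kernel of $\Pi$, (13) becomes $EQ_{ii}\cdot E\operatorname{tr}AQ=\overline D+O(1)$. Summing these and subtracting from $\overline D$ gives

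$$
E\operatorname{tr}\Pi Q=\overline D\,\frac{k-d(\bar z)}{N-d(\bar z)}+O(1).
\tag{14}
$$

Thus $\bar z$ solves (8) up to $O(1/N)$, and so $\bar z=z+O(1/N)$. This proves the formula for $E\widehat\Delta_k$.

By (14), the $t$-derivative of $E\widehat\rho_k$ is $\frac12E\operatorname{tr}\Pi Q=d(z)/(2t)+O(1)$. Differentiating (1) and (8) gives

$$
R_k'(z)=\frac d2\left[\frac1z+d'(z)\Big(\frac1{k-d}-\frac1{N-d}\Big)\right]=\frac d2\cdot\frac{t'(z)}{t},
$$

so $\rho_k'(t)=d(z)/(2t)$. Integration from $0$ proves the formula for $E\widehat\rho_k$.

Finally, all four functions are $O(N)$-Lipschitz in $t$. A finite grid therefore gives the uniform statement. ■

## Appendix II
## Proof of Theorem 1

Let $p(\xi)=\prod_le^{-V_l(\xi_l)}$, and define

$$
Z(u,W)=\int\pi(u\mid x)\,p(W^Tx)\,dx .
$$

This is $\Pr(U=u\mid W)$. It is positive for all $W$ whenever $u$ has positive probability. The posterior density of $x$ is $\pi(u\mid x)p(W^Tx)/Z$.

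On functions of $\xi=W^Tx$, the derivative $\partial_{ij}$ acts as $\mathcal D=\xi_j\partial_{\xi_i}-\xi_i\partial_{\xi_j}$. We have $\mathcal Dp=-\zeta p$, where $\zeta=g_i\xi_j-g_j\xi_i$.

Let $f$ be $C^1$, with $f$ and $\nabla f$ of at most quadratic growth. Then $\mathcal D(fp)$ is integrable, and rotations act continuously on $L^1$. Since $0\le\pi\le1$, we may differentiate under the integral. For the functions used below, this gives

$$
\partial_{ij}Z=-Z\langle\zeta\rangle,\qquad
\partial_{ij}\langle f\rangle=\langle\mathcal Df\rangle-\operatorname{Cov}(f,\zeta),
\tag{15}
$$

$$
\partial_{ij}\operatorname{Cov}(f_1,f_2)=\operatorname{Cov}(\mathcal Df_1,f_2)+\operatorname{Cov}(f_1,\mathcal Df_2)-\operatorname{Cov}(\mathring f_1\mathring f_2,\zeta).
\tag{16}
$$

Apply (15) to $m_i$ and $b_i$, and (16) to the terms of $\mu$ and $\kappa$. Each resulting term is bounded by products of posterior averages of total degree at most four in the variables $1+|\xi_l|$. Hölder's inequality, Jensen's inequality, and (A) then give $E\|\partial_{ij}T_i\|^2\le C$.

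Now let $\phi(U,W)=\operatorname{Cov}(F_i,\xi_j)$. Haar invariance gives $\int\partial_{ij}(Z\phi)\,dW=0$ for each $u$. The same moment bounds allow summation over $u$, so

$$
E[\partial_{ij}\phi-\phi\langle\zeta\rangle]=0 .
$$

By (16) and the chain rule for the dependence on $T_i$, the expression in brackets equals

$$
\langle F_i'\xi_je_j\rangle-\langle\mathring F_i\xi_i\rangle-\langle\mathring F_ie_j\zeta\rangle+\operatorname{Cov}(\nabla_TF_i,\xi_j)\cdot\partial_{ij}T_i .
$$

Substituting for $\zeta$ gives (3). ■

## Appendix III
## Proof of Theorem 2

Suppose (4) fails for a fixed $\varepsilon$ along a sequence with $N\to\infty$. Taking $z=0$ shows that $I(\xi;U\mid W)=O(N)$ along this sequence.

*Step 1: Reveal a few coefficients.* For a set $\mathcal S$ of indices, let $\Gamma$ and $\Gamma'$ be the covariance matrices of $\xi$ and $g$ given $(U,W,\xi_{\mathcal S})$. Put $\Psi(\mathcal S)=E\operatorname{tr}(\Gamma+\Gamma')$, so that $0\le\Psi\le CN$.

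Starting from the empty set, add an index whenever doing so lowers $\Psi$ by more than $C\sqrt N$. This stops at a deterministic set with $|\mathcal S|\le\sqrt N$.

Revealing $\xi_j$ lowers the conditional variance of $g_i$, on average, by at least $(\Gamma'_{ij})^2/\Gamma'_{jj}$. This is the gain from linear prediction using $g_j$, with $0/0=0$. Hence $E\sum_i(\Gamma'_{ij})^2/\Gamma'_{jj}\le C\sqrt N$ for every $j$. Also, (A) gives $E\max_j\Gamma'_{jj}\le CN^{1/4}$. The same statements hold for $\Gamma$. By Cauchy–Schwarz,

$$
E\|\Gamma\|_F+E\|\Gamma'\|_F\le C(N^{1/4}N^{3/2})^{1/2}=o(N).
\tag{17}
$$

Conditionally on $\xi_{\mathcal S}$ and the columns $W_{\mathcal S}$, the remaining columns are a Haar basis of the orthogonal complement, and $U$ is a blind message for the remaining coefficients. Theorem 1 therefore applies conditionally, and its identity and moment bound hold after averaging.

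From now on, $\langle\cdot\rangle$ also conditions on $\xi_{\mathcal S}$, indices range outside $\mathcal S$, and $N$ denotes their number. This changes $N$ by a factor tending to one and does not increase any $Ee_i^2$. Independence of the coefficients gives

$$
\sum_iI(\xi_i;T_i)\le I(\xi_{\mathcal S^c};U\mid W,\xi_{\mathcal S})\le I(\xi;U\mid W).
\tag{18}
$$

*Step 2: Average the identity.* Put $\widetilde\mu=e\cdot\xi/N$ and $\widetilde\kappa=1-e\cdot g/N$. Then

$$
N(\widetilde\kappa-\kappa)=-(\xi\cdot g-\langle\xi\cdot g\rangle)+m\cdot(g-b).
$$

The first term has second moment at most the unconditional variance of $\xi\cdot g$, which is $O(N)$. The second has mean absolute value at most $(E\|m\|^2)^{1/2}(E\|\Gamma'\|)^{1/2}=o(N)$.

Thus $\widetilde\kappa-\kappa\to0$ in $L^1$. It is bounded in $L^4$, so it also tends to zero in $L^2$. Replacing $g$ by $\xi$ gives the same conclusion for $\widetilde\mu-\mu$.

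For a bounded $f$, we have $\sum_j\operatorname{Cov}(f,\xi_j)^2\le C\|\Gamma\|$. The absolute value of the right side of (3), averaged over $i\ne j$, is therefore at most $C(E\|\Gamma\|/N)^{1/2}=o(1)$.

Call $\tau_i=(V_i,c_i)\in\mathcal V\times[0,L]$ the type of index $i$, and let $\chi$ be a continuous function on this compact space. Multiply (3) by $\chi(\tau_i)$ and average over $i$ and $j$. The missing terms $j=i$ contribute $O(1/N)$. Replacing $\widetilde\mu,\widetilde\kappa$ by $\mu,\kappa$ yields

$$
\frac1N\sum_i\chi(\tau_i)\,E\Big[\mu F_i'-F_i\big(\mu(g_i-b_i)+\kappa(\xi_i-m_i)\big)\Big]\to0 .
\tag{19}
$$

*Step 3: Pass to a limit.* Choose $i$ uniformly and independently. The laws of $(\tau_i,\xi_i,T_i)$ are tight. Along a subsequence, they converge to the law of some $(\tau,\xi,T)$, where $\tau=(V,c)$, $T=(m,b,\mu,\kappa)$, and $\xi$ is now a scalar. Three properties hold.

(i) Given $\tau$, the variable $\xi$ has density $e^{-V}$, and $(\tau,\xi)$ is independent of $(\mu,\kappa)$. The first statement holds because this kernel is continuous in $\tau$. The second holds because $N^{-1}\sum_if(\tau_i,\xi_i)$ has variance $O(1/N)$ for bounded $f$.

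(ii) We have

$$
I(\xi;T\mid\tau)+E[c(\xi-m)^2]\le\liminf\frac1N\sum_i\big[I(\xi_i;T_i)+c_iEe_i^2\big]<\infty .
\tag{20}
$$

Indeed, the information term is a relative entropy with respect to the law obtained by redrawing $\xi$ from $e^{-V}$. These reference laws also converge, by continuity of the kernel. Relative entropy is jointly lower semicontinuous, and the distortion is a nonnegative continuous function.

(iii) We have $\mu>0$ almost surely. Before the limit, $N^{-1}\sum_i\langle e_i^2\rangle=\mu$. Hence $E[(\xi-m)^2f(\mu)]\le E[\mu f(\mu)]$ for every nonnegative, continuous, compactly supported $f$. It follows that $\xi=m$ on $\{\mu=0\}$. But $\{\xi=m\}$ is null under the reference law, and the relative entropy is finite.

*Step 4: Identify the channel.* The integrand in (19) is bounded and continuous, so the identity holds exactly in the limit. Define

$$
z=\kappa/\mu,\qquad h=b+zm,\qquad \Phi(s)=V(s)+zs^2/2-hs .
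$$

Take product test functions from a countable dense family. For almost every $(\tau,T)$, we obtain

$$
E[f'(\xi)-\Phi'(\xi)f(\xi)\mid\tau,T]=0\qquad\text{for all }f\in C_c^1(\mathbb R).
$$

Substituting $f=e^{\Phi}f_0$ shows that $e^\Phi$ times the conditional law of $\xi$ has zero distributional derivative. The conditional density of $\xi$ is therefore proportional to $e^{-\Phi}$.

Now condition only on $(\tau,\mu,\kappa)$. The joint law of $(\xi,h)$ has the form

$$
e^{-V(s)}\,e^{hs-zs^2/2}\,ds\,\nu(dh)
$$

for a positive measure $\nu$. By (i), its first marginal is $e^{-V(s)}ds$. Hence

$$
\int e^{hs}\,\nu(dh)=e^{zs^2/2}
$$

for almost every $s$, and then for all $s$ by convexity and continuity. A Laplace transform is log-convex and determines its measure. Therefore $z\ge0$ and $\nu=\mathcal N(0,z)$.

It follows that $h$ given $\xi$ is $\mathcal N(z\xi,z)$, which is the white-noise channel. Also, the law of $\xi$ given $(\tau,T)$ depends on $T$ only through $(z,h)$. The left side of (20) is thus at least $E[I_V(z)+c\operatorname{mmse}_V(z)]$.

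By (i), $z$ is independent of $\tau$. This expectation is consequently at least

$$
\inf_{s\ge0}E[I_V(s)+c\operatorname{mmse}_V(s)]
\ \ge\ \limsup\ \inf_{s\ge0}\frac1N\sum_i[I_i(s)+c_i\operatorname{mmse}_i(s)].
$$

The last inequality holds because, by Lemma 1, the averages converge for each fixed $s$. It remains valid with the $o(N)$ indices in $\mathcal S$ restored. Together with (18) and (20), this contradicts the failure of (4). ■

## Appendix IV
## Proof of Theorem 3

*Lower bound.* Replace the supremum in (2) by a Haar average, and condition on the shared randomness. Given $W$, the messages for other vectors are independent of the current vector and its message. The expected length of a prefix-free message $U$ is at least its entropy, and hence at least $I(\xi;U\mid W)$. Apply Theorem 2 with $c_i=\beta$, enlarging $L$ if necessary. This argument holds for every $K$.

*Upper bound.* The density bound in Lemma 1 gives $I_i(z)\ge\frac12\log z-C$. The minimum in (5) is therefore attained at some $z\le z_{\max}(L,\beta)$. Raising $z$ to at least $\eta$ costs $O(\eta N)$.

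Quantize $P^Tx$, with $P$ Haar orthogonal, using a dithered white lattice of noise variance $1/z$ and loss $\gamma\le\eta$. Assign the lattice points independently and uniformly to $\lceil e^{I(z)+3\eta N}\rceil$ bins, and send the bin.

In the coefficient basis, the dequantized vector is $Y=\xi+W^TPn$. Its noise is isotropic and independent of $\xi$, and $\|n\|^2$ has mean $N/z$ and variance $O(N)$. We can therefore couple it as

$$
Y=Y^0+\delta,\qquad Y^0=\xi+G/\sqrt z,\qquad E\|\delta\|^2=O(1),
$$

where $G$ is a standard Gaussian vector independent of $\xi$.

Let $f_i$ be the density of $Y_i^0$, and define

$$
\mathcal T=\Big\{y:\ -\sum_i\log f_i(y_i)\le I(z)+\frac N2\log\frac{2\pi e}z+\eta N\Big\}.
$$

The threshold exceeds the entropy of $Y^0$ by $\eta N$. Gaussian smoothing gives

$$
|\log f_i(y)|\le C(1+y^2),\qquad (\log f_i)''\ge-z,\qquad E\big[(\log f_i)'(Y_i^0)^2\big]\le z .
$$

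By the first bound, $-\sum_i\log f_i(Y_i^0)$ has variance $O(N)$. By the other two and Taylor's theorem, replacing $Y^0$ by $Y$ increases this sum by at most $O(\sqrt N)$ in probability. Hence $\Pr(Y\in\mathcal T)\to1$.

The logarithm of the volume of $\mathcal T$ is at most its threshold. By (12), the expected number of shifted lattice points in the corresponding rotated set is $O(e^{I(z)+2\eta N})$. With probability tending to one, no false point in that set shares the transmitted bin, and the decoder recovers $Y$.

By compactness of $\mathcal V\times[\eta,z_{\max}]$, one finite family of bounded Lipschitz functions contains, for every $i$, an estimator of $\xi_i$ from $Y^0_i$ with risk at most $\operatorname{mmse}_i(z)+\eta$. Apply these estimators to the decoded vector. The perturbation $\delta$ and decoding failures add $o(N)$ to the distortion. The total cost exceeds the minimum in (5) by $O(\eta N)+o(N)$, and $\eta$ is arbitrary. ■

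## Appendix V
## Proof of Theorem 4

The upper bound follows from Theorem 5 and Proposition 2. Since (2) supplies $W$, the decoder may take $\widehat\Sigma=\Sigma$, and no condition on $M$ is needed.

For the lower bound, condition on the shared randomness, so that $P$ is fixed. Let $W$ be Haar on $O(N)$, and let $O_K$ be independently Haar on $O(K)$. Put

$$
O=PO_KP^T+I-PP^T .
$$

Use the source with basis $OW$, which is again Haar. Give the decoder both $W$ and $O_K$, and condition on $W$. This fixes $\Sigma=W\operatorname{diag}(\lambda_i)W^T$ and its Ritz pairs.

The sensor output $y=P^Tx$ has covariance $O_K\widetilde\Sigma O_K^T$. Thus $y=\widetilde W\widetilde\xi$, where $\widetilde W=O_K\widetilde U$ is Haar and the $\widetilde\xi_k\sim\mathcal N(0,\widetilde\lambda_k)$ are independent of each other and of $\widetilde W$. The message is blind for this $K$-dimensional source.

Gaussian regression gives

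$$
E[x\mid y,W,O_K]=O\sum_k\frac{\Sigma u_k}{\widetilde\lambda_k}\,\widetilde\xi_k .
$$

The remainder is conditionally independent of $y$, and its expected squared norm $D_0$ depends only on $W$.

Let $e_k$ be the error of the posterior mean of $\widetilde\xi_k$. Reversing the sign of column $k$ of $\widetilde W$ preserves the joint law of $(y,U,\widetilde W)$ and the posterior of $y$, and it reverses only $e_k$. Hence $Ee_ke_l=0$ for $k\ne l$. The distortion is therefore at least

$$
D_0+\sum_k\omega_kEe_k^2,
$$

with the weights $\omega_k\le L^4$ of (6).

The same regression formula, applied to an observation of $y$ in white noise of variance $1/t$, gives

$$
D_0+\sum_k\frac{\omega_k\widetilde\lambda_k}{1+t\widetilde\lambda_k}=\widehat\Delta_K(t).
$$

Apply Theorem 2 in dimension $K$ with $c_k=\beta\omega_k$ and an enlarged constant. Averaging over $W$ yields

$$
\mathcal L_K(\beta)\ge E\inf_{t\ge0}\big[\widehat\rho_K(t)+\beta\widehat\Delta_K(t)\big]-o(N).
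\tag{21}
$$

Choose $t_{\max}$ with $\log(1+t_{\max}/L)\ge2L(\beta L+1)$. Then $\widehat\rho_K(t_{\max})\ge\beta\operatorname{tr}\Sigma+N$, which exceeds the cost at $t=0$. Both $\widehat\rho_K$ and $\rho_K$ are increasing. By Lemma 2, for large $N$, the random cost and the deterministic cost $\rho_K+\beta\Delta_K$ are therefore minimized in $[0,t_{\max}]$. The uniform statement of Lemma 2 now turns (21) into the lower bound in (7).

It remains to prove convexity. Put $S_r=\sum_i(\lambda_i/(1+z\lambda_i))^r$. As functions of the distortion, $I$ and $d$ have slopes $-S_1/(2S_2)$ and $z-S_1/S_2$. By Cauchy–Schwarz, the $z$-derivative of $S_1/S_2$ is $2S_1S_3/S_2^2-1\ge1$. Both slopes are thus nondecreasing in the distortion, so $I$ and $d$ are convex in it.

The projection term in (1) has first and second derivatives in $d$ equal to

$$
\frac12\Big[\frac K{K-d}-\frac N{N-d}\Big],\qquad
\frac12\Big[\frac K{(K-d)^2}-\frac N{(N-d)^2}\Big].
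$$

Both are nonnegative, so $R_K$ is convex in the distortion. ■

## Appendix VI
## Proof of Theorem 5

By the choice of $t_{\max}$ in Appendix V, which uses only Lemma 2, we have $t\in[\eta,t_{\max}]$. Raising the minimizer to $\eta$ costs $O(\eta N)$. Below, constants in $O(\eta N)$ are independent of $\eta$.

*Rate.* Each integer coordinate has bounded expected absolute value, so Step 2 costs $O(\eta N)$. The $r_j$ telescope. By (9),

$$
R\le\rho_K(t)+\gamma K+O(\eta N)+o(N).
$$

*Covariance.* Given $P$, the vector $v$ is a bounded linear image of a Gaussian vector and of independent, bounded, centered noise blocks. Its sub-Gaussian norm is therefore bounded. Also, $\alpha\ge\eta^2/2$ for large $N$. By Proposition 1(c), a sufficiently large $C_2$ ensures

$$
\Sigma\preceq\widehat\Sigma\preceq(1+\eta)\Sigma
\tag{22}
$$

with probability $1-o(1)$. Condition on such an estimate. It is independent of the current vector and of that vector's shared randomness.

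*The true segment satisfies (11).* Given $P$, the vector $\widehat y$ has covariance $B=P^T\Sigma P+I/t$, and $B\preceq\widehat B\preceq(1+\eta)B$. Hence the left side of (11) has mean at most $\sqrt{\ell_j}$.

It is a convex Lipschitz function of $(x,n)$, because $\|H^{-1}\|\le\sqrt t$. Apply Proposition 1(b) first to $n$ given $x$, and then to the conditional mean as a function of $x$. This shows that (11) fails with probability at most $Ce^{-c\eta^2\ell}$.

*No false segment passes.* Let $B_j$ and $\widehat B_j$ be the Schur complements for segment $j$ given the earlier segments. Monotonicity of Schur complements gives $\widehat B_j\preceq(1+\eta)B_j$. Moreover,

$$
\tfrac12\log\det(tB_j)=\widehat\rho_{k_j}(t)-\widehat\rho_{k_{j-1}}(t).
$$

By Lemma 2, this is at most $r_j+\eta\ell_j$, except with probability $Ce^{-c\eta^2\ell^2}$.

The ellipsoid defined by (11) and the true earlier segments has volume at most

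$$
(2\pi e)^{\ell_j/2}(1+\eta)^{\ell_j}(\det\widehat B_j)^{1/2}.
$$

It is independent of the dither of segment $j$. Outside the exceptional event, (12) shows that it contains on average at most $C\exp(r_j+(\gamma+\frac52\eta)\ell_j)$ candidates.

The ellipsoid has diameter $O(\sqrt\ell)$. Two distinct candidates thus differ by a nonzero integer vector with entries smaller than $q_j$ in absolute value. Their checksums agree with probability $1/q_j$. By (9), the probability that the true segment satisfies (11) and a false one matches its checksum is at most $Ce^{-\eta\ell}$.

Choose $C_1$ so that all these failure probabilities are $O(N^{-2})$. A union bound shows that $\widehat y$ is recovered with probability $1-o(1)$.

*Distortion.* The error of a fixed linear filter is monotone in the source covariance. By (22), the filter designed for $\widehat\Sigma$, applied to the true $\widehat y$, has mean squared error at most

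$$
\operatorname{tr}(\widehat\Sigma^{-1}+tPP^T)^{-1}\le(1+\eta)\widehat\Delta_K(t).
$$

The final projection does not increase the error when $\|x\|\le2\sqrt{LN}$, which holds with probability $1-o(1)$. The output has squared norm $O(N)$, and $E\|x\|^4=O(N^2)$. By Cauchy–Schwarz, all exceptional events contribute $o(N)$. Lemma 2 then gives

$$
D\le\Delta_K(t)+O(\eta N)+o(N).
$$

Taking $\eta$ small proves the stated bound.

*Complexity.* Each ellipsoid lies in a ball of radius $O(\sqrt\ell)$ in at most $2\ell$ dimensions. The lattice cells also have diameter $O(\sqrt\ell)$, so a volume comparison bounds the number of lattice points in this ball by $e^{O(\ell)}$. The same bound holds for partial assignments of blocks. A block-by-block search therefore lists the candidates in $e^{O(\ell)}=N^{O(1)}$ operations. The primes have size $N^{O(1)}$, and the remaining work is linear algebra. ■
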